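\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\gr}{gr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[High-Rank Polynomials on Real Grids]{High-Rank Polynomials on Arbitrary Real Grids and LU Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the probability that a real polynomial vanishes at a point whose coordinates are independent real random variables with atoms of mass at most $p$. We show that this probability is $O(p^{d-\epsilon})$ whenever the polynomial has high rank with respect to $d$ disjoint blocks of variables. The required rank depends only on $d$ and $\epsilon$. The implied constant depends on the degree and the number of variables, but not on the coefficients or the distributions. The exponent $d$ is optimal, whereas the general Elekes--Szab\'o theorem for grids gives the exponent $4/3$. For polynomials that are affine in each block and have geometric rank at least $(d+1)2^d$, we obtain $O(p^d)$ up to logarithmic factors. We give two applications. A hypersurface of any degree $D\ge d$ with non-singular leading form in $n\ge n_0(d,\epsilon)$ variables has $O(N^{n-d+\epsilon})$ integer points of height at most $N$. For every $K$, a general or symmetric random matrix with independent entries and atoms at most $p$ has a vanishing leading principal minor of order at least $m(K)$ with probability $O(p^K)$, uniformly in the dimension.
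\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination without pivoting breaks down when it meets a zero pivot. Write $\Delta_j(A)$ for the $j$th leading principal minor of a square matrix $A$. No pivot vanishes precisely when every $\Delta_j(A)$ is non-zero, and $A$ is then called \emph{strongly non-singular}. If the entries of $A$ are drawn from a large finite set of real numbers, breakdown should be unlikely. To say how unlikely, one has to count the zeros of a polynomial on a grid about which nothing is known except its size.

For a real random variable $\xi$, put $|\xi|_\infty=\sup_a\P[\xi=a]$, and let $[n]=\{1,\ldots,n\}$. For $p\in(0,1]$, call a random vector \emph{$p$-spread} if its coordinates $\xi_i$ are independent real random variables with $|\xi_i|_\infty\le p$. They need not be identically distributed. The basic example is a uniform point of a grid $A_1\times\cdots\times A_n$ with $|A_i|=N=1/p$.

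Orellana Mateo, Urschel, and West \cite{OUW} recently showed that a discrete random matrix with $p$-spread entries fails to be strongly non-singular with probability at most $\frac53p+O(p^{1+\alpha})$, for some $\alpha>0$. The main term comes from the first two pivots. They bound the contribution of each later pivot by $O(p^{27/26})$, using an Elekes--Szab\'o theorem. The exponent in that theorem does not improve as the number of variables grows. This raises the question that we address: how does the probability that a polynomial vanishes depend on the way its variables interact? We show that, at high rank, each of $d$ interacting blocks of variables contributes almost a full factor of $p$. We first review the two subjects in which this question arises.

\subsection{Zeros of polynomials on grids}
A non-zero polynomial of bounded degree in $n$ variables has $O(N^{n-1})$ zeros on a grid of side $N$. Building on work of Elekes and R\'onyai \cite{ER}, Elekes and Szab\'o \cite{ES} improved this by a power of $N$ when $n=3$, unless the zero set comes from a group law. Raz, Sharir, and de Zeeuw obtained the bounds $O(N^{11/6})$ for $n=3$ and $O(N^{8/3})$ for $n=4$ \cite{RSZ3,RSZ4}. Bays and Breuillard \cite{BB} characterized the varieties that admit a power saving in every dimension. The theorem used in \cite{OUW} is due to Chernikov, Peterzil, and Starchenko \cite{CPS}, and gives $O(N^{n-4/3})$ over $\R$ for all $n\ge4$. For the number of values of a non-degenerate polynomial on a grid, Raz and Shem-Tov \cite{RST} proved a lower bound of order $N^{3/2}$, and Jahn and Raz \cite{JR} obtained exponents approaching $5/2$ under a rank hypothesis.

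More is known for the integer box $[-N,N]^n$. Birch \cite{Birch} showed that a fixed non-singular integral form of degree $D$ has $O(N^{n-D})$ zeros there when $n>(D-1)2^D$, and Schmidt \cite{Schmidt} replaced non-singularity by a rank condition. If $n$ is large but is not allowed to depend on the degree, Heath-Brown \cite{HB} and Marmon \cite{Marmon} obtained exponents approaching $n-3$ and $n-4$, for degrees at least three and four, respectively. These arguments use the arithmetic of $\Z$, which an arbitrary grid does not have.

\subsection{Singularity with small atoms}
Most work on singular random matrices fixes the distribution of the entries and lets the dimension grow. See \cite{KKS,BVW,Tikhomirov,JSS,HSW} for independent entries, and \cite{CTV,CJMS} for symmetric matrices. Exponential bounds that assume only a bound on the atoms were recently proved by Polavarapu \cite{Polavarapu} and, in the symmetric case, by Liang, Yu, and Yu \cite{LYY}. The early pivots of Gaussian elimination lie in the opposite regime, where the dimension is fixed and $p$ tends to zero. For independent entries uniform on an interval of integers, Karingula and Lovett \cite{KL} proved a bound of the form $p^{cn}$. For entries from an arbitrary finite set of reals, Shkredov and Shparlinski \cite{SS} obtained a power saving over the trivial bound.

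\subsection{Our Contributions}
Fix $d\ge2$ and disjoint non-empty sets $I_1,\ldots,I_d\subset[n]$, called \emph{blocks}. Write $x\in\R^n$ as $(x^0,x^1,\ldots,x^d)$, where $x^i$ lists the coordinates in $I_i$ and $x^0$ lists the remaining ones, if any. Let $\nabla_j$ be the gradient in $x^j$. Using a new block of variables $y^i$, define the difference operator
\[
\delta_if=f(\ldots,x^i,\ldots)-f(\ldots,y^i,\ldots).
\]

\begin{definition}\label{def:rank}
The \emph{$d$-rank} of a real polynomial $f$ with respect to $I_1,\ldots,I_d$ is
\[
\rank_d(f)=\min_{j\in[d]}\ \codim\Big\{\nabla_j\Big(\prod_{i\in[d]\setminus\{j\}}\delta_i\Big)f=0\Big\},
\]
where the codimension is taken in the real space with coordinates $x$ and $(y^i)_{i\ne j}$.
\end{definition}

For example, $\sum_{a=1}^r x^1_ax^2_a\cdots x^d_a$ has $d$-rank $r$. Monomials that miss one of the blocks do not affect the $d$-rank. A generic polynomial of any degree $D\ge d$ has $d$-rank $s$ with respect to blocks of size $s$ (Remark \ref{rem:generic}), and Lemma \ref{lm:leading} bounds the $d$-rank from below in terms of a leading form. Our main result is the following.

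\begin{theorem}\label{thm:main}
Let $c\ge1$ and $d,k\ge2$ be integers, and let $f_1,\ldots,f_c$ be real polynomials of degree at most $D$ in $n$ variables. Suppose that, for some choice of blocks, every non-trivial real linear combination of $f_1,\ldots,f_c$ has $d$-rank at least $cd(2k)^d$. Then, for every $p$-spread random vector $\xi$,
\[
\P\left[f_1(\xi)=\cdots=f_c(\xi)=0\right]\le C\,p^{\,cd(1-1/k)^2},
\]
where $C$ depends only on $c,d,k,n$, and $D$.
\end{theorem}

The rank threshold involves neither $n$ nor $D$. Applying the theorem to $f-t$ with $k=\lceil 2d/\epsilon\rceil$ gives the following statement about grids.

\begin{corollary}\label{cor:grid}
Let $\epsilon\in(0,1)$, and let $f$ be a real polynomial of degree at most $D$ in $n$ variables with $\rank_d(f)\ge d\,(2\lceil 2d/\epsilon\rceil)^d$. For all sets $A_1,\ldots,A_n\subset\R$ of size $N$ and all $t\in\R$,
\[
\left|\{x\in A_1\times\cdots\times A_n: f(x)=t\}\right|\le CN^{n-d+\epsilon},
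\]
where $C=C(d,\epsilon,n,D)$. In particular, $f$ takes at least $N^{d-\epsilon}/C$ values on the grid.
\end{corollary}

The exponent $cd$ in Theorem \ref{thm:main} cannot be exceeded, however large the rank. Indeed, any $c$ integral polynomials of degree $d$ jointly take $O(N^{cd})$ values on $[N]^n$, so some value has probability $\Omega(N^{-cd})$. Thus, for integral polynomials of degree $d$ and high rank, the integer box is extremal among all real grids, up to a factor $N^\epsilon$. Birch's hypothesis of non-singularity would not suffice here. The form $x_1^D+\cdots+x_n^D$ takes only $O(N)$ values when each $x_i$ ranges over $\{a^{1/D}:a\in[N]\}$. Note also that our hypothesis is stronger than that of the Elekes--Szab\'o theorems, and we do not improve those theorems for polynomials in few variables.

Second, for polynomials that are affine in each block, we reach the exponent $d$ itself at a fixed rank. The \emph{geometric rank} $\gr(T)$ of a $d$-linear form $T(x^1,\ldots,x^d)$ is the codimension of the complex variety $\{\nabla_jT=0\}$. It does not depend on $j$ \cite{KMZ}, and for $d=2$ it is the matrix rank.

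\begin{theorem}\label{thm:affine}
Let $d\ge2$, and let $f(x^1,\ldots,x^d)$ be a real polynomial in $n$ variables that has degree at most one in each block. Suppose that its $d$-linear part $T$ satisfies $\gr(T)\ge(d+1)2^d$. Then there is $C=C(n,d)$ such that, for every $p$-spread $\xi$,
\[
\P[f(\xi)=0]\le C\,p^d\log^C(e/p).
\]
\end{theorem}

Third, since the rank required in Theorem \ref{thm:main} does not depend on the degree, the theorem has content even for the integer box. The next result gives an arbitrary saving $d-\epsilon$ in the setting of \cite{HB,Marmon}, at the price of a much larger number of variables.

\begin{corollary}\label{cor:integer}
Let $D\ge d\ge2$ and $\epsilon\in(0,1)$. Let $F$ be a real polynomial of degree $D$ in $n$ variables, with leading form $F_D$. Suppose that $\{\nabla F_D=0\}\subset\CC^n$ has codimension at least $n_0=d\,(2\lceil 2d/\epsilon\rceil)^d$, as is the case when $F_D$ is non-singular and $n\ge n_0$. Then, for every integer $N\ge1$, $F$ has at most $CN^{n-d+\epsilon}$ zeros in $\Z^n\cap[-N,N]^n$, where $C=C(d,\epsilon,n,D)$.
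\end{corollary}

Finally, we return to Gaussian elimination. Let $M_n(p)$ denote any $n\times n$ random matrix whose entries form a $p$-spread vector. Let $S_n(p)$ denote any random symmetric matrix whose entries on and below the diagonal do.

\begin{theorem}\label{thm:lu}
For every integer $K\ge1$ there are $m$ and $C$, depending only on $K$, such that for all $n$ and $p$, and for $M=M_n(p)$ or $M=S_n(p)$,
\[
\P\left[\Delta_j(M)=0\text{ for some } m\le j\le n\right]\le Cp^K.
\]
\end{theorem}

So, to any fixed order in $p$, the probability of strong non-singularity is determined by a leading block of bounded size. For $M_n(p)$, the result of \cite{OUW} gives this to first order. The symmetric case concerns the $LDL^T$ factorization, where the determinant is no longer linear in independent rows. Our $m$ is exponential in $K$, which is probably far from the truth.

The proofs are geometric. We cut each coordinate axis into $L$ intervals of equal probability. A variety of codimension $c$ meets only a fraction $O(L^{-c})$ of the resulting boxes. We use this in one block, and then apply H\"older's inequality to replace that block by $k$ copies lying in a common box. This costs a $k$th root. However, the next block must now satisfy $k$ times as many equations, which exactly compensates for the root. The same gain is therefore available in every block.

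The ingredients have precedents. Cutting a Cartesian product into boxes goes back to Solymosi and his coauthors; see \cite{SoT}. Bradshaw, Hanson, and Rudnev \cite{BHR} iterated it to bound the additive energies of higher convex sets, and theirs is the closest earlier method that we know. The use of H\"older's inequality is that of Erd\H{o}s's box theorem \cite{Erdos}. Passing to small boxes plays the part of Davenport's shrinking lemma in \cite{Birch}. For $d=2$, exponents approaching $2$ follow from the theorem of Fox, Pach, Sheffer, Suk, and Zahl \cite{FPSSZ} when the zeros contain no large complete bipartite graph. A bound of order $p^2\log(1/p)$ for a bilinear equation in differences is due to Roche-Newton and Rudnev \cite{RNR}.

We do not know whether Theorem \ref{thm:affine} extends to all polynomials of degree $d$.

\begin{open}
Is there a constant $r(d)$ such that every polynomial $f$ of degree $d$ with $\rank_d(f)\ge r(d)$ satisfies $\P[f(\xi)=0]\le p^{d-o(1)}$ for $p$-spread $\xi$, as $p\to0$?
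\end{open}

\subsection{Remainder of paper}
Section \ref{sec:main} contains the proof of Theorem \ref{thm:main}, and Section \ref{sec:affine} that of Theorem \ref{thm:affine}. Section \ref{sec:integer} explains how to estimate the $d$-rank and deduces Corollary \ref{cor:integer}. Section \ref{sec:lu} treats random matrices and proves Theorem \ref{thm:lu}.

\section{Polynomials of High Rank}\label{sec:main}

This section proves Theorem \ref{thm:main}. We first count the boxes that a semi-algebraic set can meet. We then iterate this estimate under a transversality assumption, and finally derive that assumption from the rank.

All semi-algebraic sets below have ambient dimension and description complexity bounded in terms of the fixed parameters, and implied constants depend only on those parameters. The empty set has infinite codimension. We use the following standard consequences of cell decomposition \cite[Chapter 2]{BCR}. Such a set is a disjoint union of $O(1)$ connected analytic manifolds of bounded complexity. A projection does not increase dimension. If a set is projected and its image is partitioned according to the dimension of the fibers, then the dimension of the set is the largest sum of the dimension of a part and the dimension of the fibers over it.

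\subsection{Cutting a product measure into boxes}
Choose at most $L\ge1$ cut points on each coordinate axis of $\R^n$. They divide each axis into points and open intervals, and we call a product of such pieces a \emph{cell}. The next lemma is a special case of the bound of Basu, Pollack, and Roy \cite{BPR}. We include its short proof.

\begin{lemma}\label{lm:cells}
A semi-algebraic set $S\subset\R^n$ of dimension at most $r$ meets $O(L^r)$ cells.
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$, then $S$ has $O(1)$ points. Otherwise, we may assume that $S$ is a connected analytic manifold. Each coordinate is then either constant on $S$ or has level sets of dimension at most $r-1$. Let $S'$ be the set of points of $S$ at which some non-constant coordinate equals a cut point. It is a union of $O(L)$ level sets, so by induction it meets $O(L^r)$ cells.

Let $B$ be a cell that meets $S$ but not $S'$. Its factors in the non-constant coordinates are open intervals, so $S\cap B$ is open in $S$. By connectedness, either $S\subset B$ or $S$ contains a point of $\overline B\setminus B$. Such a point lies in $S'$, and its cell lies in $\overline B$. Each cell lies in the closure of at most $3^n$ cells, and the result follows.
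\end{proof}

Now let $\xi$ be $p$-spread in $\R^n$, and let $L\le1/p$ be a positive integer. We may write $\xi_i=Q_i(u_i)$, where $Q_i$ is non-decreasing and $u_1,\ldots,u_n$ are independent and uniform on $(0,1)$. The \emph{box} of $\xi$ is $b=(\lceil Lu_i\rceil)_{i\in[n]}$, which is uniform on $[L]^n$. The box of a single block of $\xi$ is defined in the same way.

\begin{lemma}\label{lm:boxes}
Let $S\subset\R^n$ be semi-algebraic of codimension at least $r$. Then:
\begin{enumerate}
\item conditionally on $b$, the vector $\xi$ is $pL$-spread;
\item $\P[\xi\in S\mid b]>0$ for only a fraction $O(L^{-r})$ of the boxes $b$;
\item $\P[\xi\in S]=O(p^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fixing $b$ restricts each $u_i$ separately to an interval of length $1/L$, which gives (1). For (2), cut the $i$th axis at the points $Q_i(h/L)$, $h\in[L-1]$. The preimage under $Q_i$ of a cut point is an interval of length at most $p\le1/L$. The preimage of an open piece is an interval containing none of the points $h/L$, so it also has length at most $1/L$. Hence each cell has positive conditional probability for at most $2^n$ boxes. By Lemma \ref{lm:cells}, $S$ meets $O(L^{n-r})$ cells, which gives (2). Taking $L=\lfloor1/p\rfloor$ gives (3).
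\end{proof}

\subsection{Resampling inside a box}
Fix $k\ge2$. For $j\in[d+1]$, a \emph{$j$-configuration} consists of $k$ values $x^i_1,\ldots,x^i_k$ for each block with $1\le i<j$, together with a single value for each of $x^0,x^j,\ldots,x^d$. It determines the $k^{j-1}$ points
\[
x_\alpha=(x^0,x^1_{\alpha_1},\ldots,x^{j-1}_{\alpha_{j-1}},x^j,\ldots,x^d)\in\R^n,\qquad\alpha\in[k]^{j-1}.
\]
For $V\subset\R^n$, let $V_j$ be the set of $j$-configurations with $x_\alpha\in V$ for all $\alpha$. In particular, $V_1=V$. When $j\le d$, we write a $j$-configuration as $(\omega,x^j)$, where $\omega$ collects all the other values. Then
\begin{equation}\label{eq:next}
V_{j+1}=\left\{(\omega,x^j_1,\ldots,x^j_k):(\omega,x^j_h)\in V_j\text{ for all }h\in[k]\right\}.
\end{equation}

\begin{lemma}\label{lm:resample}
Let $V\subset\R^n$ be semi-algebraic and let $c\ge1$ be an integer. Suppose that for each $j\in[d]$ there is a semi-algebraic set $Z_j$ of $j$-configurations such that
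\begin{enumerate}
\item[(a)] $Z_j$ has codimension at least $cdk^d$ in the space of all $j$-configurations;
\item[(b)] for every $\omega$, the set $\{x^j:(\omega,x^j)\in V_j\setminus Z_j\}$ has codimension at least $ck^{j-1}$.
\end{enumerate}
Then $\P[\xi\in V]=O\big(p^{\,cd(1-1/k)^2}\big)$ for every $p$-spread $\xi$.
\end{lemma}

\begin{proof}
Let $L=\lfloor p^{-(1-1/k)}\rfloor$ and $q=pL\le p^{1/k}$. Sample a $j$-configuration as follows, independently for different blocks. For $1\le i<j$, choose a uniform box $b^i$, and then take $k$ independent samples of $\xi^i$ conditioned on having that box. For $i\in\{0,j,\ldots,d\}$, take one sample of $\xi^i$. Let $P_j$ be the probability that this configuration lies in $V_j$. Then $P_1=\P[\xi\in V]$ and $P_{d+1}\le1$.

Fix $j\in[d]$. Conditionally on $b^1,\ldots,b^{j-1}$, the whole configuration is $q$-spread. By (a) and Lemma \ref{lm:boxes}(3), it lies in $Z_j$ with probability $O(q^{cdk^d})=O(p^{cdk^{j-1}})$.

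To handle $V_j\setminus Z_j$, let $b^j$ be the box of $\xi^j$, which is independent of $\omega$, and set
\[
g(\omega,b^j)=\P\left[(\omega,\xi^j)\in V_j\setminus Z_j\mid\omega,b^j\right].
\]
By (b) and Lemma \ref{lm:boxes}(2), applied for each fixed $\omega$, we have $\P[g>0]=O(L^{-ck^{j-1}})$. By \eqref{eq:next}, we have $\E g^k\le P_{j+1}$. H\"older's inequality gives $\E g\le\P[g>0]^{1-1/k}(\E g^k)^{1/k}$, and therefore
\[
P_j\le C\left(p^{cdk^{j-1}}+L^{-ck^{j-1}(1-1/k)}P_{j+1}^{1/k}\right).
\]
Put $\theta_j=P_j^{1/k^{j-1}}$. Taking $k^{j-1}$th roots, we obtain
\[
\theta_j\le C\left(p^{cd}+L^{-c(1-1/k)}\theta_{j+1}\right).
\]
Since $\theta_{d+1}\le1$, these $d$ inequalities give $P_1=\theta_1=O(p^{cd}+L^{-cd(1-1/k)})$. The result follows from $L\ge\frac12p^{-(1-1/k)}$.
\end{proof}

\subsection{From rank to transversality}
We will take $Z_j$ to be the set on which the equations defining $V_j$ have dependent gradients in $x^j$. To bound its dimension, we use an analogue of the Cauchy--Schwarz inequality for codimension.

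\begin{lemma}\label{lm:cs}
For any polynomial map $H(u,v)$ between real vector spaces,
\[
\codim\{(u,u',v):H(u,v)=H(u',v)\}\le2\codim\{(u,v):H(u,v)=0\}.
\]
\end{lemma}

\begin{proof}
Suppose that $\{H=0\}$ has finite codimension $r$. There is a semi-algebraic set of values $v$, of some codimension $a$, over which the fibers $\{u:H(u,v)=0\}$ have codimension $r-a$. Over this set, the triples with $H(u,v)=H(u',v)=0$ form a set of codimension $a+2(r-a)\le2r$.
\end{proof}

\begin{lemma}\label{lm:transverse}
Suppose that every non-trivial linear combination of $f_1,\ldots,f_c$ has $d$-rank at least $r$. For $j\in[d]$, let $Z_j$ be the set of $j$-configurations for which the vectors
\[
(\nabla_jf_l)(x_\alpha),\qquad l\in[c],\quad\alpha\in[k]^{j-1},
\]
are linearly dependent. Then $\codim Z_j\ge r/2^{d-1}-ck^{d-1}$.
\end{lemma}

\begin{proof}
Fix a non-zero real array $\lambda=(\lambda_{l,\alpha})$, put $g_\alpha=\sum_l\lambda_{l,\alpha}f_l$, and consider the polynomial map
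\[
H_\lambda=\sum_\alpha(\nabla_jg_\alpha)(x_\alpha)
\]
on the space of $j$-configurations. Choose $\beta$ with $\lambda_{l,\beta}\ne0$ for some $l$. We take differences of $H_\lambda$ successively in the $d-1$ groups of variables
\[
x^1_{\beta_1},\ldots,x^{j-1}_{\beta_{j-1}},x^{j+1},\ldots,x^d.
\]
A term with $\alpha\ne\beta$ does not involve $x^i_{\beta_i}$ for some $i<j$, so it disappears. What remains is $\nabla_j\prod_{i\ne j}\delta_ig_\beta$, viewed as a function of some additional variables on which it does not depend. Its zero set has codimension at least $r$. By $d-1$ applications of Lemma \ref{lm:cs}, $\{H_\lambda=0\}$ has codimension at least $r/2^{d-1}$.

The set $Z_j$ is the union of the sets $\{H_\lambda=0\}$ over all $\lambda\ne0$. This is a semi-algebraic family with $ck^{j-1}\le ck^{d-1}$ parameters, which proves the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
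It remains to combine Lemmas \ref{lm:resample} and \ref{lm:transverse}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V=\{f_1=\cdots=f_c=0\}$, and let $Z_j$ be as in Lemma \ref{lm:transverse}. The complexities of these sets are bounded in terms of $c,d,k,n,D$. With $r=cd(2k)^d$, we have
\[
\codim Z_j\ge2cdk^d-ck^{d-1}\ge cdk^d,
\]
which is condition (a) of Lemma \ref{lm:resample}. The set $V_j$ is defined by the $ck^{j-1}$ equations $f_l(x_\alpha)=0$, whose gradients in $x^j$ are independent outside $Z_j$. Condition (b) thus follows from the implicit function theorem, and Lemma \ref{lm:resample} gives the result.
\end{proof}

\section{Polynomials That Are Affine in Each Block}\label{sec:affine}

This section proves Theorem \ref{thm:affine}. For a linear equation in differences, we can pass to small boxes without creating any new equations. This lets us cycle through the blocks repeatedly, rather than only once.

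\subsection{Bounding forms in differences}
Throughout, $\xi'$ denotes an independent copy of $\xi$. Recall that the real points of a complex variety have real dimension at most its complex dimension.

\begin{lemma}\label{lm:differences}
Let $T$ be a real $d$-linear form in $n$ variables with $\gr(T)\ge d+1$. There is $C=C(n,d)$ such that $\P[T(\xi-\xi')=0]\le Cp^d\log^C(e/p)$ for every $p$-spread $\xi$.
\end{lemma}

\begin{proof}
Let $\Phi(p)$ be the supremum of this probability over all $p$-spread $\xi$. Take a positive integer $L\le1/p$, and put $q=pL$. For $0\le j\le d$, couple $\xi$ and $\xi'$ as follows. In each of the first $j$ blocks they share a uniform box, and are conditionally independent given that box. In the other blocks they are independent. Let $P_j$ be the probability that $T(\xi-\xi')=0$ under this coupling. We want to bound $P_0$, and $P_d\le\Phi(q)$ by Lemma \ref{lm:boxes}(1).

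We compare $P_{j-1}$ with $P_j$. The vector $z=(\nabla_jT)(\xi-\xi')$ depends only on the blocks other than the $j$th, whose joint law is the same in both couplings. Given the shared boxes, $\xi-\xi'$ is $q$-spread. Hence $\P[z=0]=O(q^{d+1})$ by Lemma \ref{lm:boxes}(3).

Now fix $z\ne0$. Let $b$ be the box of $\xi^j$, and put $w(t,b)=\P[z\cdot\xi^j=t\mid b]$. For each $t$, Lemma \ref{lm:boxes}(2) shows that $w(t,b)>0$ for a fraction $O(1/L)$ of the boxes. By the Cauchy--Schwarz inequality,
\[
\sum_t\big(\E_b\,w(t,b)\big)^2\le\frac CL\,\E_b\sum_tw(t,b)^2.
\]
The left side is the probability that $z\cdot\xi^j=z\cdot\xi'^j$ for independent samples. The expectation on the right is the same probability for samples with a shared box. Thus $P_{j-1}\le C(q^{d+1}+P_j/L)$, and combining these inequalities for $j\in[d]$ gives
\[
\Phi(p)\le C_1\left(q^{d+1}+L^{-d}\Phi(q)\right)
\]
for some $C_1=C_1(n,d)\ge1$.

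Let $p_0=4^{-(d+1)}$. For $p\le p_0$, choose $L=\lfloor p^{-1/(d+1)}\rfloor$, so that $q^{d+1}\le p^d$ and $L\ge p^{-1/(2d+2)}$. Writing $\Psi(p)=\Phi(p)/p^d$, we obtain
\[
\Psi(p)\le C_1(1+\Psi(q)),\qquad\log(1/q)\le\Big(1-\frac1{2d+2}\Big)\log(1/p).
\]
After $O(\log\log(e/p))$ iterations the argument of $\Psi$ exceeds $p_0$, where $\Psi\le p_0^{-d}$. Therefore $\Psi(p)\le C\log^C(e/p)$.
\end{proof}

\subsection{Splitting a block}
The next lemma follows from the basic properties of geometric rank in \cite{KMZ}. We recall the argument. To \emph{restrict} $T$ to $J\subset I_j$ is to set the variables in $I_j\setminus J$ to zero.

\begin{lemma}\label{lm:split}
Let $r\ge1$ be an integer and suppose that $\gr(T)\ge2r$. Then any block $I_j$ can be partitioned into two sets such that the restriction of $T$ to each has geometric rank at least $r$.
\end{lemma}

\begin{proof}
We first recall why $\gr$ may be computed in any block. Given $i\ne j$, fixing complex values $w$ for the other blocks leaves a bilinear form in $x^i$ and $x^j$, of some rank $\rho(w)$. The codimension of $\{\nabla_jT=0\}$ equals $\min_\rho(\rho+\codim\{w:\rho(w)=\rho\})$, which is symmetric in $i$ and $j$.

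The restriction to $J\subset I_j$ therefore has geometric rank
\[
\gamma(J)=\codim\{\partial T/\partial x_a=0\text{ for all }a\in J\}.
\]
These varieties are complex cones, and codimension is subadditive under intersection of such cones. So $\gamma$ is subadditive and increases by at most one when an element is added to $J$. Some $J$ thus has $\gamma(J)=r$, and then $\gamma(I_j\setminus J)\ge r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:affine}}
We use Lemma \ref{lm:split} to reduce the theorem to Lemma \ref{lm:differences}.

\begin{proof}[Proof of Theorem \ref{thm:affine}]
If $U,W$ are independent real random variables with independent copies $U',W'$, then for every $t$,
\begin{equation}\label{eq:halves}
\P[U+W=t]=\sum_u\P[U=u]\,\P[W=t-u]\le\tfrac12\big(\P[U=U']+\P[W=W']\big).
\end{equation}
Write $f=z_0+\sum_{a\in I_1}z_ax_a$, where $z_0$ and the $z_a$ depend only on the other blocks. Partition $I_1$ by Lemma \ref{lm:split}. Condition on the other blocks, apply \eqref{eq:halves} to the two parts of the sum, and average. For one of the two parts $J$, we get
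\[
\P[f(\xi)=0]\le\P\Big[\sum_{a\in J}z_a(\xi)\,(\xi_a-\xi'_a)=0\Big].
\]
The polynomial $\sum_{a\in J}z_ax_a$ is linear in the first block and affine in each of the others. Its $d$-linear part is the restriction of $T$ to $J$, which has geometric rank at least $(d+1)2^{d-1}$. Repeating this step in blocks $2,\ldots,d$ gives
\[
\P[f(\xi)=0]\le\P[T'(\xi-\xi')=0]
\]
for a $d$-linear form $T'$ with $\gr(T')\ge d+1$. Lemma \ref{lm:differences} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:affine} bounds the chance of a zero pivot after an arbitrary history. Let $A\in\R^{n\times n}$ be fixed and non-singular with $n\ge12$, and let $(x,y,\alpha)\in\R^{2n+1}$ be $p$-spread. Choose a non-singular $12\times12$ submatrix of $A^{-1}$, and condition on all variables other than the corresponding $24$ coordinates of $x$ and $y$. The case $d=2$ gives, with an absolute constant $C$,
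\[
\P\left[\det\begin{pmatrix}A&x\\y^T&\alpha\end{pmatrix}=0\right]=\P[y^TA^{-1}x=\alpha]\le Cp^2\log^C(e/p).
\]
The exponent $2$ is optimal for each $n$. Take $A=I$, take $x,y$ uniform on $[N]^n$, and take $\alpha$ uniform on a suitable interval of $N$ integers. The probability is then at least $1/(nN^2)$.
\end{remark}

\section{Integer Points on Hypersurfaces of Any Degree}\label{sec:integer}

This section gives a practical lower bound for the $d$-rank and uses it to prove Corollary \ref{cor:integer}.

\subsection{Estimating the rank}
Let $\tilde f$ be the sum of the terms of $f$ that contain at least one variable from each of the blocks $I_1,\ldots,I_d$.

\begin{lemma}\label{lm:leading}
Suppose that $\tilde f\ne0$, and let $g$ be its homogeneous part of highest degree. Then
\[
\rank_d(f)\ge\min_{j\in[d]}\codim\{x\in\CC^n:\nabla_jg(x)=0\}.
\]
In particular, if $f$ has degree $d$, then $\tilde f$ is $d$-linear and $\rank_d(f)\ge\gr(\tilde f)$.
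\end{lemma}

\begin{proof}
Fix $j$, and let $G=\nabla_j\prod_{i\ne j}\delta_if$. Only the terms of $\tilde f$ contribute to $G$. So $G$ has degree at most $\deg g-1$, and its homogeneous part of that degree is $G^*=\nabla_j\prod_{i\ne j}\delta_ig$. The points at infinity of the complex variety $\{G=0\}$ satisfy $G^*=0$, and hence $\codim\{G=0\}\ge\codim\{G^*=0\}$. Intersecting the cone $\{G^*=0\}$ with a linear subspace cannot increase its codimension, measured within that subspace. On the subspace where all the $y^i$ vanish, $G^*=\nabla_jg$. Passing from complex to real points can only increase the codimension, so the bound follows.
\end{proof}

\begin{remark}\label{rem:generic}
Let all blocks have size $s$, and let $D\ge d$. At a complex point with $x^i\ne y^i$ for all $i\ne j$, the linear map $f\mapsto\nabla_j\prod_{i\ne j}\delta_if$ sends the polynomials of degree at most $D$ onto $\CC^s$, as one sees from $d$-linear monomials. By counting dimensions, the zeros at such points have codimension at least $s$ for generic $f$. The remaining points are all zeros, and they form a set of codimension $s$. So a generic $f$ has $d$-rank $s$.
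\end{remark}

\subsection{Proof of Corollary \ref{cor:integer}}
An integer point can be written as a sum of $d$ independent pieces, and these pieces will serve as the blocks.

\begin{proof}[Proof of Corollary \ref{cor:integer}]
Let $f(x^1,\ldots,x^d)=F(x^1+\cdots+x^d)$, with $x^i\in\R^n$. By inclusion--exclusion, the degree $D$ part of $\tilde f$ is
\[
g=\sum_{S\subset[d]}(-1)^{d-|S|}F_D\Big(\sum_{i\in S}x^i\Big).
\]
On the subspace $x^1=\cdots=x^d=x$, we have $\nabla_jg=\kappa\nabla F_D(x)$, where
\[
\kappa=\sum_{s=0}^{d-1}(-1)^{d-1-s}\binom{d-1}{s}(s+1)^{D-1}.
\]
This is the $(d-1)$st forward difference of $t^{D-1}$ at $t=1$, and it is positive because $D\ge d$. Hence $g\ne0$, and the cone $\{\nabla_jg=0\}$ has codimension at least that of $\{\nabla F_D=0\}$. By Lemma \ref{lm:leading}, $\rank_d(f)\ge n_0$.

Let $\xi^1,\ldots,\xi^{d-1}$ be uniform on $\Z^n\cap[-N,N]^n$ and let $\xi^d$ be uniform on $\Z^n\cap[-dN,dN]^n$, all independent. Their sum equals each integer point of $[-N,N]^n$ with probability $(2dN+1)^{-n}$. The number of zeros is therefore at most $(2dN+1)^n\,\P[f(\xi)=0]$. This is $O(N^{n-d+\epsilon})$ by Theorem \ref{thm:main} with $c=1$ and $k=\lceil2d/\epsilon\rceil$.
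\end{proof}

\section{LU Factorization with Anti-Concentrated Entries}\label{sec:lu}

This section proves Theorem \ref{thm:lu}. As in \cite{OUW}, we treat minors of fixed, moderate, and large order separately. Theorem \ref{thm:main} does not apply to the determinant directly, since its gradient vanishes on the matrices of corank two, which have bounded codimension. We instead apply Lemma \ref{lm:resample} to matrices of corank one.

\subsection{Bounding minors of fixed order}
Let $\mathcal M$ be the space of all real $m\times m$ matrices, or the space of symmetric ones. In the symmetric case, the coordinates on $\mathcal M$ are the entries $(a,b)$ with $b\le a$.

\begin{lemma}\label{lm:support}
Let $J\subset[m]$. The matrices in $\mathcal M$ with a non-zero left or right kernel vector that vanishes on $J$ form a set of codimension at least $|J|+1$.
\end{lemma}

\begin{proof}
For $v\ne0$, the map $M\mapsto Mv$ sends $\mathcal M$ onto $\R^m$, so $\{M:Mv=0\}$ has codimension $m$. The lines spanned by vectors vanishing on $J$ form a family of dimension $m-|J|-1$. Left kernel vectors are handled by transposition.
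\end{proof}

Fix $K$, and put
\[
k=2,\qquad d=4K,\qquad s=2\cdot4^d.
\]
Suppose that $m\ge(d+1)s$, and let $J_0,J_1,\ldots,J_d$ be the first $d+1$ consecutive intervals of length $s$ in $[m]$. Write $J_{<j}=J_0\cup\cdots\cup J_{j-1}$. Our blocks of coordinates are
\[
I_i=\{(a,b):a\in J_i,\ b\le a\},\qquad i\in[d].
\]
A $j$-configuration now determines matrices $M_\alpha\in\mathcal M$, for $\alpha\in[2]^{j-1}$. We show that their kernel vectors are almost always independent.

\begin{lemma}\label{lm:kernels}
For each $j\in[d]$ there is a semi-algebraic set $Z_j$ of $j$-configurations, of codimension at least $4^d$, with the following property. If a configuration lies outside $Z_j$, and $v_\alpha$ are vectors that satisfy $M_\alpha v_\alpha=0$ and are each non-zero on $J_0$, then the restrictions of the $v_\alpha$ to $J_{<j}$ are linearly independent.
\end{lemma}

\begin{proof}
Let $Q=2^{j-1}$, and consider any $m\times Q$ matrix $Y$ with columns $v_\alpha$. Let $r(a)$ be the rank of the first $a$ rows of $Y$. For $a\in J_i$ with $1\le i<j$, and for $h\in[2]$, let $W_h(a)\subset\R^a$ be spanned by the restrictions to $[a]$ of those $v_\alpha$ with $\alpha_i=h$. Set
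\[
r^+(a)=\dim W_1(a)+\dim W_2(a)\ge r(a).
\]
For all other $a$, set $r^+(a)=r(a)$. Call $\sum_a(r^+(a)-r(a))$ the \emph{excess} of $Y$. Let $Z_j$ be the set of configurations such that $M_\alpha v_\alpha=0$ for all $\alpha$, for some $Y$ of excess at least $s$.

We first bound the dimension of $Z_j$. For fixed $Y$, the equations $M_\alpha v_\alpha=0$ are linear in the configuration. Say that row $a$ \emph{owns} the entries $(a,b)$ with $b\le a$, in all their copies. The equations $(M_\alpha v_\alpha)_a=0$ involve no variable owned by an earlier row. In the variables owned by row $a$, they have rank $r^+(a)$. Indeed, if the row is duplicated, then its $h$th copy is paired with vectors spanning $W_h(a)$; otherwise, its single copy is paired with all the restrictions of the $v_\alpha$ to $[a]$. The system is thus block triangular, and its rank is at least $\sum_ar^+(a)$.

On the other hand, the matrices $Y$ with a given sequence $r(1),\ldots,r(m)$ form a set of dimension at most $\sum_ar(a)+Q^2$. This is because the rank increases at no more than $Q$ rows, and every other row $a$ lies in the $r(a)$-dimensional span of the earlier rows. There are finitely many such sequences, so
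\[
\codim Z_j\ge s-Q^2\ge4^d.
\]

Now take a configuration outside $Z_j$ and vectors $v_\alpha$ as in the statement. The case $j=1$ is trivial, so let $j\ge2$. The excess is less than $s=|J_i|$. Hence, for each $1\le i<j$, there is $a_i\in J_i$ with $W_1(a_i)\cap W_2(a_i)=\{0\}$. Suppose that $\sum_\alpha\lambda_\alpha v_\alpha$ vanishes on $J_{<j}$. On restricting to $[a_{j-1}]$, this relation splits into two relations, one for each value of $\alpha_{j-1}$. On restricting further to $[a_{j-2}]$, each of them splits according to $\alpha_{j-2}$. Continuing in this way, we find that every $\lambda_\alpha v_\alpha$ vanishes on $[a_1]\supset J_0$. So every $\lambda_\alpha$ is zero.
\end{proof}

\begin{lemma}\label{lm:fixed}
For every $K\ge1$ there is $m_0$ such that, for each $m\ge m_0$ and for $M=M_m(p)$ or $M=S_m(p)$, we have $\P[\det M=0]\le C(m,K)\,p^K$.
\end{lemma}

\begin{proof}
We first show that $M$ has corank exactly one with probability $O(p^K)$ when $m\ge(d+1)s$. Let $V\subset\mathcal M$ consist of the matrices of corank one whose left and right kernel vectors are non-zero on each of $J_0,\ldots,J_d$. By Lemmas \ref{lm:support} and \ref{lm:boxes}(3), the other matrices of corank one have probability $O(p^s)$.

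We apply Lemma \ref{lm:resample} to $V$ with $c=1$, $k=2$, and the sets $Z_j$ of Lemma \ref{lm:kernels}. Condition (a) holds because $4^d\ge d2^d$. For (b), take a configuration in $V_j\setminus Z_j$, and let $u_\alpha$ and $v_\alpha$ span the left and right kernels of $M_\alpha$. The adjugate of $M_\alpha$ is a non-zero multiple of $v_\alpha u_\alpha^T$. So, in both the general and the symmetric case, there is $\gamma_\alpha\ne0$ such that the derivative of the determinant at $M_\alpha$ in the coordinate $(a,b)$ is $\gamma_\alpha u_\alpha(a)v_\alpha(b)$ for all $b<a$. A relation $\sum_\alpha\lambda_\alpha(\nabla_j\det)(M_\alpha)=0$ therefore implies that, for each $a\in J_j$,
\[
\sum_\alpha\lambda_\alpha\gamma_\alpha u_\alpha(a)\,v_\alpha\quad\text{vanishes on }J_{<j}.
\]
By Lemma \ref{lm:kernels}, $\lambda_\alpha u_\alpha(a)=0$ for all $\alpha$ and all $a\in J_j$. Since $u_\alpha$ is non-zero on $J_j$, every $\lambda_\alpha$ is zero. The $2^{j-1}$ equations $\det M_\alpha=0$ thus have independent gradients in the $j$th block, which gives (b). We conclude that $\P[M\in V]=O(p^{d/4})=O(p^K)$.

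Now let $m\ge m_0=(d+1)s+K$. A matrix of corank at least $K$ has a non-zero kernel vector vanishing on $[K-1]$. By Lemmas \ref{lm:support} and \ref{lm:boxes}(3), this has probability $O(p^K)$. A matrix of corank $\kappa$ with $1\le\kappa<K$ has a non-singular submatrix of order $m-\kappa$, which can be taken principal in the symmetric case. Adding one row and one column gives a submatrix of corank exactly one and order at least $(d+1)s$, again principal in the symmetric case. A union bound over these submatrices completes the proof.
\end{proof}

\subsection{Bounding minors of moderate order}
Schur complements remove the dependence of the constant on the order, up to a linear factor.

\begin{lemma}\label{lm:moderate}
Let $K$ and $m_0$ be as in Lemma \ref{lm:fixed}, and let $M=M_n(p)$ or $M=S_n(p)$. Then $\P[\Delta_j(M)=0]\le C(K)\,j\,p^K$ for all $m_0\le j\le n$.
\end{lemma}

\begin{proof}
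Choose $0=j_0<j_1<\cdots<j_t=j$ with consecutive differences in $[m_0,2m_0)$, and put $\Delta_0=1$. If $\Delta_j=0$, then $\Delta_{j_{i-1}}\ne0=\Delta_{j_i}$ for some $i$. Consider the leading submatrix of order $j_i$, and condition on all of its entries outside the lower right block of order $j_i-j_{i-1}$. If $\Delta_{j_{i-1}}\ne0$, the Schur complement is that block plus a deterministic matrix, which is symmetric when $M$ is. This shift does not change the masses of the atoms. By Lemma \ref{lm:fixed}, the Schur complement is singular with probability at most $C(K)p^K$. It remains to sum over $i$.
\end{proof}

\subsection{Bounding minors of large order}
For orders larger than a multiple of $\log(1/p)$, we use the following special case of results of Polavarapu, for general matrices, and of Liang, Yu, and Yu, for symmetric ones.

\begin{corollary}[Corollary of {\cite[Theorem 1.1]{Polavarapu}} and {\cite[Theorem 1.1]{LYY}}]\label{cor:large}
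There are absolute constants $C,\gamma>0$ such that $\P[\det M=0]\le Ce^{-\gamma n}$ for $M=M_n(1/2)$ or $M=S_n(1/2)$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:lu}}
We add the bounds of Lemma \ref{lm:moderate} and Corollary \ref{cor:large}.

\begin{proof}[Proof of Theorem \ref{thm:lu}]
We may assume that $p\le1/2$. Let $m$ be the value of $m_0$ in Lemma \ref{lm:fixed} for the exponent $K+1$, and let $\ell=\lceil K\gamma^{-1}\log(1/p)\rceil$. Then
\[
\sum_{j=m}^n\P[\Delta_j(M)=0]\le C\sum_{j\le\ell}j\,p^{K+1}+C\sum_{j>\ell}e^{-\gamma j}=O\big(\ell^2p^{K+1}+p^K\big)=O(p^K),
\]
with constants that depend only on $K$.
\end{proof}

\end{document}
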